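# Forge or Rewind? Nonconvex SGD Unlearning Without Exponential Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box unlearning leaves training unchanged and adds noise only to the final weights. For stochastic gradient descent (SGD) on general smooth nonconvex losses, known certificates of this kind require noise that grows exponentially with training time. We remove the exponential without any assumption on the data. Our algorithm, Forge-to-Delete (F2D), replaces each minibatch containing a deleted sample by a correctly distributed minibatch of retained samples, and rewinds only if the two gradients fail to match. F2D is $(0,\delta)$-certified for every request at any positive noise level. With sufficiently large batches, a random request costs a vanishing fraction of the gradient evaluations of retraining, although the search between evaluations takes exponential time. We then show that, even with batches of size one, ordinary rewinding from a Gaussian initialization is certified for typical requests with no search and no added noise. Its error is polynomial in training time, and for two-layer networks it is independent of width and dimension. Finally, we prove that no algorithm can obtain such savings for worst-case requests, or when sampling with replacement is changed to shuffling.

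## 1. Introduction

A certified unlearning algorithm must return a model that is statistically indistinguishable from one retrained without the deleted data (Ginart et al., 2019; Guo et al., 2020). We would like to achieve this for models trained by plain SGD on nonconvex losses.

Mu and Klabjan (2025) give such a guarantee for Rewind-to-Delete (R2D), which repeats the last $K$ of $T$ training steps on the retained data. Suppose the loss is $L$-smooth with gradients bounded by $G$, the step size is $\eta$, and $m$ of $n$ samples are deleted. Their bound for projected SGD calls for Gaussian output noise proportional to
$$\frac{Gm}{nL}\Big((1+\eta L)^T-(1+\eta L)^K\Big).\tag{1}$$
Unless nearly all of training is repeated, (1) is small only when $\eta LT=O(\log n)$. The exponential reflects a real phenomenon: two nearby runs that use the same minibatches can separate at this rate.

In this work, we show that the exponential can nevertheless be avoided. Certification compares distributions, so the retraining run need not use the same minibatches as the training run. It is enough to find a correctly distributed retraining run that ends in nearly the same place. Exponential instability then only determines how many digits of each gradient must be matched, and this number is linear in $\eta LT$.

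Our contributions are as follows.

- We introduce F2D and prove that it is certified for every request at any noise level $\sigma>0$, under the assumptions that give (1). Its average gradient cost depends polynomially on $\eta LT$ and logarithmically on $1/(\sigma\delta)$ (Theorem 4.3).
- We prove that R2D itself needs no noise for all requests that avoid a bounded number of exceptional samples. The error is controlled by the volume contraction and norm growth of the training run (Theorem 4.4).
- We prove lower bounds against all unlearning algorithms, showing that averaging over requests and sampling with replacement are both necessary (Theorem 4.6). Mu and Klabjan leave sampling without replacement as a future direction, and our result separates it from sampling with replacement.

**Table 1.** First-order certified unlearning for nonconvex losses.

| Algorithm | Noise | Requests certified |
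|---|---|---|
| Langevin unlearning (Chien et al., 2024) | Every step | All |
| Noisy fine-tuning (Koloskova et al., 2025) | During unlearning | All, under a weaker definition |
| R2D (Mu and Klabjan, 2025) | At the end, exponential in $\eta LT$ | All |
| F2D (Theorem 4.3) | At the end, any $\sigma>0$ | All |
| R2D (Theorem 4.4) | None | All that avoid an exceptional set |

## 2. Related Work

**Certified unlearning.** Descent-to-Delete (Neel et al., 2021) and R2D (Mu and Klabjan, 2024; 2025) calibrate noise to a distance between weights. The nonconvex distance bound is of the type introduced by Hardt et al. (2016). Sharper recent results assume strong convexity (Van Waerebeke et al., 2026; Regehr et al., 2026). Benarroch et al. (2026) give per-sample certificates and identify nonlinear training dynamics as the main obstacle to extending them. The idea of coupling training with retraining and recomputing only when the coupling fails comes from Ullah et al. (2021), whose couplings use injected noise or the event that a sample is never drawn. F2D has no training noise available and succeeds even when the deleted sample was used many times.

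**Data forging.** Thudi et al. (2022) observe that different minibatches can give nearly the same update, and use this to attack the auditing of unlearning. Dixit et al. (2025) bound the measure of forging sets. The existence of a forgery does not give a certificate, because the forged log may be very unlikely under retraining. Our forged minibatches have exactly the retraining distribution. The paired samples and selection bits that we use are borrowed from Steinke and Zakynthinou (2020).

**Intrinsic randomness of SGD.** Hyland and Tople (2019) study empirically whether the random seed provides privacy. Berthier and Karimireddy (2019) give a two-step example in which sampling with replacement is more private than shuffling. Leemann et al. (2023) analyze membership inference on gradient averages through a Gaussian approximation. The quantity in Theorem 4.4 is essentially the complexity term in the generalization bounds of Clerico et al. (2025); see also Duvenaud et al. (2016). Those bounds hold for every data order, whereas ours compares two runs on a fixed dataset and depends on the sampling scheme. Bounding the effect of one random step by an entropy increment is a classical idea in the theory of random walks (Kaimanovich and Vershik, 1983).

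## 3. Algorithm

We identify the dataset $\mathcal D=\{z_1,\dots,z_n\}$ with its index set. A request is a set $Z\subset\mathcal D$ of size $1\le m<n$, chosen independently of the algorithmic randomness. We write $\mathcal D'=\mathcal D\setminus Z$. A *random request* is uniform among the sets of size $m$.

**Algorithm 1: Learning algorithm $A(\mathcal D)$**

*Input:* a closed convex set $\mathcal C\subseteq\mathbb R^d$ and $\theta_0\in\mathcal C$.

1. For $t=1,\dots,T$, draw $\mathcal B_t=(i_{t,1},\dots,i_{t,b})$ uniformly with replacement from $\mathcal D$ and set
$$\theta_t=\Pi_{\mathcal C}\big(\theta_{t-1}-\eta g_{\mathcal B_t}(\theta_{t-1})\big),\qquad g_{\mathcal B}(\theta)=\frac1b\sum_{i\in\mathcal B}\nabla\ell(z_i;\theta).$$
2. Publish $\theta_T+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I_d)$. Keep the iterates and batch indices private.

Training makes $E=Tb/n$ passes over the data. Retraining is $A(\mathcal D')$ with the same parameters, and it costs $Tb$ evaluations of single-sample gradients.

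**Definition 3.1.** Random variables $X,Y$ are $(\varepsilon,\delta)$-indistinguishable if $\mathbb P[X\in\mathcal S]\le e^\varepsilon\mathbb P[Y\in\mathcal S]+\delta$ for every measurable $\mathcal S$, and likewise with $X$ and $Y$ exchanged. An unlearning algorithm is $(\varepsilon,\delta)$-certified *for $Z$* if its output and $A(\mathcal D\setminus Z)$ are $(\varepsilon,\delta)$-indistinguishable. It is $(\varepsilon,\delta)$-*certified* if this holds for all $\mathcal D$ and $Z$.

R2D starts at $\theta_{T-K}$, takes $K$ steps on $\mathcal D'$, and adds output noise. When $K=0$, it can leave the published model unchanged.

F2D has a block size $s\le b$ and a resolution $\rho>0$. It splits the $b$ positions of each batch into fixed blocks with lengths in $[s,2s)$ and applies the following procedure to each block.

**Algorithm 2: Forge**

*Input:* a block $(i_1,\dots,i_h)$, an iterate $\theta$, and a request $Z$.

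1. Let $J=\{k:i_k\in Z\}$. If $J=\emptyset$, return the block and report success.
2. Draw $j_1,\dots,j_h$ independently and uniformly from $\mathcal D'$. For the $2h$ indices in hand, compute $a(i)=\lfloor\nabla\ell(z_i;\theta)/\rho\rfloor\in\mathbb Z^d$, rounding each coordinate.
3. For $k\notin J$, draw a fair bit $\omega_k$ and set $c_{k,\omega_k}=i_k$ and $c_{k,1-\omega_k}=j_k$.
4. For bit vectors $u=(u_k)_{k\notin J}$, define
$$S(u)=\sum_{k\notin J}a(c_{k,u_k}),\qquad v=\sum_{k\in J}\big(a(i_k)-a(j_k)\big).$$
5. Let $\pi$ be the lexicographically first permutation of the set of bit vectors that maximizes the number of $u$ with $S(\pi(u))=S(u)+v$.
6. Return the block with $j_k$ in position $k\in J$ and $c_{k,\pi(\omega)_k}$ in position $k\notin J$. Report success if $S(\pi(\omega))=S(\omega)+v$.

Success means that the old and new blocks have the same sum of rounded gradients.

**Algorithm 3: F2D unlearning algorithm**

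1. For $t=1,\dots,T$, apply Forge at $\theta_{t-1}$ to every block of $\mathcal B_t$, obtaining a batch $\mathcal B'_t$. Stop after the first step $t^*$ in which some block fails.
2. If no block fails, keep the published model.
3. Otherwise rewind to $\theta_{t^*-1}$. Take one step with $\mathcal B'_{t^*}$ and then $T-t^*$ steps with fresh batches $\mathcal B'_t$ from $\mathcal D'$. Add fresh output noise and publish.

## 4. Analyses

**Assumption 4.1.** For every $z$, the gradient $\nabla\ell(z;\cdot)$ is $L$-Lipschitz.

**Assumption 4.2.** For every $z$ and $\theta\in\mathcal C$, we have $\|\nabla\ell(z;\theta)\|\le G$.

Both upper bounds use the fact that a quantity carrying little information about many independent draws carries very little about a typical one. For F2D, this quantity is the rounded gradient sum of a block. For R2D, it is the current iterate. All logarithms are natural.

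### 4.1 F2D: Forging with Projected SGD

**Theorem 4.3.** Suppose that Assumptions 4.1 and 4.2 hold and $b\ge2$. For any $\eta,\sigma,\delta>0$, let
$$H=d\left[\eta LT+\log\left(2b\Big(1+\frac{\eta GT\sqrt d}{\sigma\delta}\Big)\right)\right],$$
and run F2D with
$$\rho=\frac{\sigma\delta\, e^{-\eta LT}}{\eta T\sqrt d},\qquad s=\min\big\{b,\lceil(nE)^{2/3}H^{1/3}\rceil\big\}.$$

1. F2D is $(0,\delta)$-certified.
2. On every dataset, its expected number of gradient evaluations for a random request is at most
$$Tb\cdot m\left[18\Big(\frac{E^2H}{n}\Big)^{1/3}+10\Big(\frac{E^2H}{b}\Big)^{1/2}\right].$$

*Proof.* See Appendix A.3.

Only the cost is averaged over requests. The certificate holds for each of them. The cost is a vanishing fraction of retraining whenever
$$\min\{n,b\}\gg m^2E^2H.$$
By comparison, using (1) with $K\le T/2$ requires $n$ to be exponential in $\eta LT$ and polynomial in $1/\sigma$. For example, fix $d,m,E,G,L$ and take $\eta=1/L$ and $b=n^{2/3}$, so that $T=\Theta(n^{1/3})$. Then (1) asks for noise $e^{\Theta(n^{1/3})}$. F2D works with $\sigma=\delta=e^{-n^{1/3}}$ and uses an $O(n^{-1/6})$ fraction of the evaluations of retraining.

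Theorem 4.3 is a statement about gradient complexity. F2D stores the whole trajectory, and Step 5 of Forge sorts $2^{O(s)}$ sums. A polynomial-time implementation for all losses is unlikely. On linear losses with random integer gradients, Forge finds distinct multisets with equal sums, which solves an instance of the short integer solution problem of Ajtai (1996). Our next result needs neither the search nor large batches, but its certificate depends on the request.

### 4.2 R2D: Rewinding without Noise

Let $\mathcal C=\mathbb R^d$ and $\theta_0\sim\mathcal N(\bar\theta,\sigma_0^2I_d)$. Write $N=T-K$ for the checkpoint time, $\tau=\eta N$, and $E_N=Nb/n$. Define the *entropy budget*
$$\mathcal J=\frac d2\log\frac{\mathbb E\|\theta_N-\bar\theta\|^2}{d\sigma_0^2}-\sum_{t=1}^N\mathbb E\log\det\big(I_d-\eta\nabla g_{\mathcal B_t}(\theta_{t-1})\big).$$
It depends only on training on $\mathcal D$. For small $\eta$, the second term is approximately $\eta$ times the sum of the Hessian traces along the run.

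**Theorem 4.4.** Suppose that Assumption 4.1 holds, $\eta L\le1/2$, and $m\le n/\max\{b,2\}$. Let $\sigma\ge0$, $0<\varepsilon\le1$, and
$$\Lambda=128\,\mathcal J\,(1+E_N/\varepsilon).$$
On every dataset, R2D is $(\varepsilon,\delta(Z))$-certified for each request $Z$ of size $m$, where:

1. for a random request, $\mathbb E_Z\,\delta(Z)\le m\Lambda/n$;
2. there are numbers $\delta_i\ge0$ with $\sum_{i=1}^n\delta_i\le\Lambda$ such that $\delta(Z)\le m\sum_{i\in Z}\delta_i$ for every $Z$.

In particular, for any $\delta>0$, R2D is $(\varepsilon,\delta)$-certified for all requests that avoid a set of at most $m^2\Lambda/\delta$ samples.

*Proof.* See Appendix A.4.

The entropy budget can be bounded in advance.

**Corollary 4.5.** In the setting of Theorem 4.4, we have the following.

1. Under Assumption 4.2,
$$\mathcal J\le d\left[2L\tau+\log\Big(1+\frac{G\tau}{\sigma_0\sqrt d}\Big)\right].$$
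2. If Assumption 4.2 holds, $\theta_0$ is instead deterministic, and $\sigma>0$, then
$$\mathbb E_Z\,\delta(Z)\le\frac{128\,md}{n}\Big(1+\frac{E_N}\varepsilon\Big)\left[3\eta LT+\log\Big(1+\frac{n\eta GT}\sigma\Big)\right]+\frac4n.$$
3. Let $\ell(x,y;\theta)=\psi_y(f(x;\theta))$, where $\theta=(a_j,w_j)_{j\le M}$, $\|x\|\le1$, and
$$f(x;\theta)=M^{-1/2}\sum_{j=1}^M\phi(a_j,\langle w_j,x\rangle).$$
Suppose that $\phi$ and $\psi_y$ are $C^2$, with first and second derivatives of operator norm at most one. If $\theta_0\sim\mathcal N(0,I_d)$ and $\eta\le1/4$, then $\mathcal J\le C(1+\tau^2)$ for an absolute constant $C$, at every width and input dimension.

*Proof.* See Appendix A.5.

For one pass of SGD with $b=1$, $\eta=\Theta(n^{-1/2})$, and fixed $G,L,\sigma_0$, Part 1 gives an average error of $O(md/(\varepsilon\sqrt n))$ with $K=0$ and $\sigma=0$. The noise (1) for this run is $e^{\Theta(\sqrt n)}$. Part 3 allows far more parameters than samples.

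The threshold $mE_N\mathcal J\asymp n$ cannot be improved in general. Take $d=n$, $b=1$, $\sigma=0$, $\theta_0\sim\mathcal N(0,I_n)$, and $\ell(z_i;\theta)=-\langle e_i-\mathbf 1/n,\theta\rangle$. Then $\mathcal J\asymp\eta^2N$ when $\eta^2N\le n$. After retraining, the sum of the coordinates in $Z$ is Gaussian with variance $m$. After R2D, it has an additional independent term $\eta\,\mathrm{Bin}(N,m/n)$. The two laws are nearly disjoint once $mE_N$ and $\eta^2mE_N^2\asymp mE_N\mathcal J/n$ are large.

### 4.3 Limits: Shuffling and Worst-Case Requests

*Shuffled SGD* concatenates independent random permutations of its dataset and cuts the result into batches of size $b$. In the following theorem, the unlearning algorithm may read every index, iterate, and gradient from training. Its only other access to the data is through gradient evaluations, and its computation is unrestricted.

**Theorem 4.6.** There are absolute constants $c_0,C_0>0$ with the following property. Suppose $n\ge C_0$, $b$ divides $n$, and $n/b\ge C_0\log n$. Let $d=3$, $G=2$, $L=1/2$, $\eta=1$, $T=3n/b$, and $\sigma\le1/3$.

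1. Every $(1,0.1)$-certified algorithm for shuffled SGD makes, on some dataset, at least $c_0Tb$ evaluations in expectation for a random request of size one.
2. Every $(1,0.1)$-certified algorithm for Algorithm 1 makes, on some dataset, at least $c_0Tb$ evaluations in expectation for some request of size one.

*Proof.* See Appendix A.6.

When $n/b=\Theta(\log n)$, a random deletion therefore costs $\Omega(n)$ evaluations under shuffling, even with constant noise. Under sampling with replacement, Theorem 4.3 gives a cost of $O(n^{2/3}\log^{1/3}n)$ with polynomially small $\sigma$ and $\delta$.

## 5. Conclusion

Black-box unlearning for nonconvex SGD does not require exponential noise. With large batches, every request can be certified at arbitrarily small noise and small average gradient cost. With small batches, plain rewinding certifies typical requests when the entropy budget is small relative to the sample size. Both results rely on sampling with replacement.

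## Impact Statement

Our guarantees concern the marginal law of the released model and require the training randomness to stay private. They assume honest execution. A forged log alone does not prove to an auditor that unlearning took place.

## A. Proofs

### A.1 Overview

Appendix A.2 collects standard facts. Appendix A.3 treats F2D, Appendices A.4 and A.5 treat R2D, and Appendix A.6 proves the lower bounds. We write $p=m/n$. The symbols $\mathrm{TV}$, $\mathrm{KL}$, and $I(\cdot\,;\cdot)$ denote total variation distance, relative entropy, and mutual information.

### A.2 Helper lemmas

**Lemma A.1.** The following standard facts hold.

1. Under Assumption 4.1, a projected step with a fixed batch is $(1+\eta L)$-Lipschitz.
2. $\mathrm{TV}^2\le\mathrm{KL}/2$ (Pinsker). In particular, $\mathrm{TV}(\mathcal N(x,\sigma^2I_d),\mathcal N(y,\sigma^2I_d))\le\|x-y\|/\sigma$.
3. If $u_0,\dots,u_r$ are independent and $Y$ takes at most $e^H$ values, then $\sum_kI(Y;u_k)\le H$.
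4. If $p\le1/2$ and $kp\le1$, then $(1-p)^{-k}\le4$.
5. $\mathbb E_\mu X\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^X$ (Donsker–Varadhan).

### A.3 F2D: Proof of Theorem 4.3

We first show that Forge has the correct output law, whether or not it succeeds.

**Lemma A.2.** Fix $\theta$ and $Z$. If the entries of the input block are i.i.d. uniform on $\mathcal D$, then the entries of the output block are i.i.d. uniform on $\mathcal D'$. When $J\ne\emptyset$, let
$$W=\big(J,\ (i_k,j_k)_{k\in J},\ (c_{k,0},c_{k,1})_{k\notin J}\big).$$
Given $W$, the failure probability is $\mathrm{TV}(S+v,S)$, where $S=S(u)$ for a uniform bit vector $u$.

*Proof.* Condition on $J$ and $(i_k)_{k\in J}$. The other entries of the input are i.i.d. uniform on $\mathcal D'$, which settles the case $J=\emptyset$.

Suppose $J\neq\emptyset$. Swapping two i.i.d. variables does not change their joint law. Hence the $c_{k,0},c_{k,1}$ for $k\notin J$ and the $j_k$ for $k\in J$ are i.i.d. uniform on $\mathcal D'$ and independent of $\omega$. The permutation $\pi$ is a function of $W$, so $\pi(\omega)$ is also uniform and independent of $W$. The output selects one entry from each pair using these independent bits. Its entries are therefore i.i.d. uniform on $\mathcal D'$.

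An optimal permutation matches exactly
$$\sum_y\min\big\{\#\{u:S(u)+v=y\},\ \#\{u:S(u)=y\}\big\}$$
bit vectors, which is a fraction $1-\mathrm{TV}(S+v,S)$ of them. Since $\omega$ is uniform given $W$, the second claim follows. ∎

Next, we show that a long sum hides a typical term. For indices $x=(x_{k,0},x_{k,1})_{k=0}^r$ and independent fair bits $u_k$, define
$$S_r=\sum_{k=1}^ra(x_{k,u_k}),\qquad\Delta(x)=\mathrm{TV}\big(S_r+a(x_{0,0}),\,S_r+a(x_{0,1})\big).$$

**Lemma A.3.** Fix $\theta\in\mathcal C$ and let $r+1\le b$. If $x$ is uniform on $\mathcal D^{2r+2}$, then $\mathbb E\Delta(x)\le\sqrt{2H/(r+1)}$.

*Proof.* Let $Y=S_r+a(x_{0,u_0})$. Each coordinate of $a(i)$ is an integer in $[-G/\rho-1,\,G/\rho]$. Thus $Y$ takes at most $(2b(1+G/\rho))^d\le e^H$ values.

For fixed $x$, Lemma A.1(3) gives $\sum_{k=0}^rI(Y;u_k)\le H$. The $r+1$ pairs are exchangeable, so $\mathbb E_xI(Y;u_0)\le H/(r+1)$. The two conditional laws of $Y$ given $u_0$ are each at distance $\Delta(x)/2$ from their mixture. By Pinsker's inequality, $I(Y;u_0)\ge\Delta(x)^2/2$. The claim follows from Jensen's inequality. ∎

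**Lemma A.4.** Fix $\theta\in\mathcal C$, and suppose $s\ge2$ and $ms\le n$. Let $Z$ be a random request, and let the input be an independent uniform block of length $h$, where $s\le h\le b$. Then Forge fails with probability at most $10hp\sqrt{H/s}$.

*Proof.* Let $r=\lfloor(s-1)/2\rfloor$, so that $2r+1\le s$ and $r+1\ge s/2$. Each position belongs to $J$ independently with probability $p$, whatever $Z$ is. Hence $J$ is independent of $Z$. Condition on a nonempty $J$.

If $|J|>s/2$, the failure probability is at most $1\le2|J|/s$.

Otherwise at least $r$ positions lie outside $J$. By the triangle inequality and translation invariance,
$$\mathrm{TV}(S+v,S)\le\sum_{k\in J}\mathrm{TV}\big(S+a(i_k),S+a(j_k)\big).$$
Adding an independent summand cannot increase total variation. The $k$th term is therefore at most $\Delta(x)$, where $x$ consists of $(i_k,j_k)$ followed by the first $r$ pairs outside $J$.

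Given $Z$, the entries of $x$ are independent. The first is uniform on $Z$ and the others are uniform on $\mathcal D'$. After averaging over $Z$, the density of $x$ with respect to the uniform law on $\mathcal D^{2r+2}$ is at most
$$\frac{\mathbb P_Z[x_{0,0}\in Z]}{p}\,(1-p)^{-(2r+1)}\le4,$$
by Lemma A.1(4). Lemma A.3 now bounds the expectation of each term by $8\sqrt{H/s}$.

Since $H\ge1$, the conditional failure probability is at most $10|J|\sqrt{H/s}$ in both cases. Finally, $\mathbb E|J|=hp$. ∎

*Proof of Theorem 4.3, Part 1.* Fix $Z$, and put $t^*=T+1$ if no block fails. Let $\mathcal F_{t-1}$ contain $\theta_0$ and all training and unlearning randomness attached to the steps before $t$. It determines $\theta_{t-1}$ and whether $t\le t^*$, and it is independent of $\mathcal B_t$.

Given $\mathcal F_{t-1}$, the batch $\mathcal B'_t$ is uniform on $(\mathcal D')^b$. For $t\le t^*$, this follows from Lemma A.2 and the independence of the blocks. For $t>t^*$, it holds by construction. The batches $\mathcal B'_t$ are thus i.i.d. uniform and independent of $\theta_0$, so
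$$\theta'_0=\theta_0,\qquad\theta'_t=\Pi_{\mathcal C}\big(\theta'_{t-1}-\eta g_{\mathcal B'_t}(\theta'_{t-1})\big)$$
has exactly the law of retraining. F2D does not compute this sequence.

Let $\theta''_t=\theta_t$ for $t<t^*$, and let $\theta''_t$ be the iterate computed by F2D for $t\ge t^*$. When $t<t^*$, the two batches have equal sums of rounded gradients. Each rounding error lies in $[0,\rho)^d$, so
$$\|g_{\mathcal B_t}(\theta_{t-1})-g_{\mathcal B'_t}(\theta_{t-1})\|\le\rho\sqrt d.$$
When $t\ge t^*$, both sequences use $\mathcal B'_t$. In either case,
$$\|\theta''_t-\theta'_t\|\le(1+\eta L)\|\theta''_{t-1}-\theta'_{t-1}\|+\eta\rho\sqrt d.$$
Therefore $\|\theta''_T-\theta'_T\|\le\eta T\rho\sqrt d\,e^{\eta LT}=\sigma\delta$ on every outcome.

Forge never reads $\xi$, so the output is $\theta''_T$ plus Gaussian noise that is independent of $(\theta'_T,\theta''_T)$. By Lemma A.1(2), its law is within total variation $\delta$ of $A(\mathcal D')$. ∎

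*Proof of Theorem 4.3, Part 2.* Since $nE=Tb\ge2$ and $H\ge1$, we have $s\ge2$. We claim that the expected cost is at most
$$Tb\left(\frac{4ms}n+10mE\sqrt{H/s}\right).\tag{2}$$
F2D never makes more than $3Tb$ evaluations, so we may assume $ms\le n$.

In expectation, $Tbp$ of the training draws lie in $Z$. Each block containing such a draw costs at most $4s$ evaluations, which gives the first term.

Given $\theta_{t-1}$, the request $Z$ and the batch $\mathcal B_t$ remain independent and uniform. We apply Lemma A.4 to every block of the original run and take a union bound. The probability of rewinding is at most $10Tbp\sqrt{H/s}=10mE\sqrt{H/s}$. Rewinding costs at most $Tb$, which proves (2).

Let $s_0=(nE)^{2/3}H^{1/3}$. Substituting $s\le2s_0$ and $s^{-1/2}\le s_0^{-1/2}+b^{-1/2}$ into (2) gives the stated bound. ∎

### A.4 R2D: Proof of Theorem 4.4

**Lemma A.5.** $\sum_{t=1}^NI(\theta_t;\mathcal B_t)\le\mathcal J$.

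*Proof.* Since $\eta L\le1/2$, each map $\theta\mapsto\theta-\eta g_{\mathcal B}(\theta)$ is a bi-Lipschitz bijection of $\mathbb R^d$. Its Jacobian exists almost everywhere and has positive determinant. By induction, $\theta_t$ has a bounded density and a finite second moment, so its differential entropy $\mathsf h(\theta_t)$ is finite.

Because $\mathcal B_t$ is independent of $\theta_{t-1}$, the change of variables formula gives
$$I(\theta_t;\mathcal B_t)=\mathsf h(\theta_t)-\mathsf h(\theta_t\mid\mathcal B_t)=\mathsf h(\theta_t)-\mathsf h(\theta_{t-1})-\mathbb E\log\det\big(I_d-\eta\nabla g_{\mathcal B_t}(\theta_{t-1})\big).$$
The entropies telescope. An isotropic Gaussian maximizes entropy for a given second moment about $\bar\theta$, so $\mathsf h(\theta_N)-\mathsf h(\theta_0)$ is at most the first term of $\mathcal J$. ∎

*Proof of Theorem 4.4.*

**Step 1: Posterior laws of the draws.** For $t\le N$ and $k\le b$, define
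$$r_{t,k}(i)=\mathbb P[i_{t,k}=i\mid\theta_t,i_{t,1},\dots,i_{t,k-1}],\qquad D_{t,k}=\mathrm{KL}(r_{t,k}\,\|\,\text{uniform}).$$
These are random quantities of the original run and do not depend on $Z$. The draws are independent, so the chain rule and Lemma A.5 give
$$\sum_{t,k}\mathbb ED_{t,k}=\sum_tI(\theta_t;\mathcal B_t)\le\mathcal J.\tag{3}$$

Drop the subscripts. We have $D=\frac1n\sum_i\Phi(nr(i))$, where $\Phi(x)=x\log x-x+1$. On $[0,2]$, $\Phi(x)\ge(x-1)^2/4$, and on $[2,\infty)$, $\Phi(x)\ge(x-1)/3$.

Split the vector $r-1/n$ into its part on $\{r\le2/n\}$ and its part on $\{r>2/n\}$. Subtract from each part its average over all $n$ coordinates. The two averages cancel. Centering does not increase the $\ell_2$ norm and at most doubles the $\ell_1$ norm. We obtain
$$r-\tfrac1n=u+v,\qquad\sum_iu(i)=0,\qquad\sum_iu(i)^2\le\frac{4D}n,\qquad\sum_i|v(i)|\le6D.\tag{4}$$
Writing $u(Z)=\sum_{i\in Z}u(i)$, define
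$$\alpha(Z)=4\sum_{t,k}\big(\mathbb E\,u_{t,k}(Z)^2\big)^{1/2},\qquad\beta(Z)=4\sum_{t,k}\sum_{i\in Z}\mathbb E|v_{t,k}(i)|,$$
and let $\delta(Z)=3\beta(Z)+2\alpha(Z)^2/\varepsilon$.

**Step 2: Interpolating between retraining and rewinding.** Fix $Z$ and a measurable set $\mathcal S$. Let $f_t(\theta)$ be the probability of ending in $\mathcal S$ after starting at $\theta$, taking $T-t$ steps on $\mathcal D'$, and adding the output noise. Put $q_t=\mathbb Ef_t(\theta_t)$. Then $q_0$ is the probability of $\mathcal S$ under retraining, and $q_N$ is its probability under R2D.

The uniform law on $\mathcal D'$ has density $\lambda(i)=\mathbf 1[i\notin Z]/(1-p)$ with respect to the uniform law on $\mathcal D$. Therefore
$$q_{t-1}-q_t=\mathbb E\Big[f_t(\theta_t)\Big(\prod_{k=1}^b\lambda(i_{t,k})-1\Big)\Big]=\sum_{k=1}^b\mathbb E\Big[f_t(\theta_t)\,\big(\lambda(i_{t,k})-1\big)\prod_{l<k}\lambda(i_{t,l})\Big].$$
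Given $\theta_t$ and the first $k-1$ draws, the mean of $\lambda(i_{t,k})-1$ is $(p-r_{t,k}(Z))/(1-p)$. By Lemma A.1(4),
$$|q_{t-1}-q_t|\le4\sum_k\mathbb E\big[f_t(\theta_t)\,|u_{t,k}(Z)+v_{t,k}(Z)|\big].$$

Let $Q=\max_{0\le t\le N}q_t$. Since $0\le f_t\le1$, we have $\mathbb Ef_t(\theta_t)^2\le Q$. The Cauchy–Schwarz inequality then gives $\sum_t|q_{t-1}-q_t|\le\alpha\sqrt Q+\beta$. For either $j=0$ or $j=N$, it follows that
$$Q\le q_j+\beta+\alpha\sqrt Q\le q_j+\beta+(1-e^{-\varepsilon})Q+\frac{\alpha^2}{4(1-e^{-\varepsilon})}.$$
Using $e^\varepsilon\le3$ and $1-e^{-\varepsilon}\ge\varepsilon/2$, we conclude that $Q\le e^\varepsilon q_j+\delta(Z)$. This gives both inequalities of Definition 3.1.

**Step 3: Summing over requests.** For a vector $u$ with zero sum and a random request,
$$\mathbb E_Z\,u(Z)^2=\frac{m(n-m)}{n(n-1)}\sum_iu(i)^2\le p\sum_iu(i)^2.$$
We combine this with (3), (4), and the Cauchy–Schwarz inequality over the $Nb$ pairs $(t,k)$. The result is
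$$\mathbb E_Z\,\alpha(Z)^2\le16Nb\cdot\frac{4p}n\,\mathcal J=64pE_N\mathcal J,\qquad\mathbb E_Z\,\beta(Z)\le24p\mathcal J.$$
This proves Part 1.

For Part 2, let $\delta_i=\delta(\{i\})$. Part 1 with $m=1$ gives $\sum_i\delta_i\le\Lambda$. The function $\beta$ is additive, and $\alpha$ is subadditive by Minkowski's inequality. Hence $\delta(Z)\le m\sum_{i\in Z}\delta_i$. The exceptional set is $\{i:\delta_i>\delta/m^2\}$. ∎

### A.5 Proof of Corollary 4.5

**Part 1.** The singular values of each Jacobian are at least $1-\eta L$, so each step contributes at most $2\eta Ld$. In addition, $(\mathbb E\|\theta_N-\bar\theta\|^2)^{1/2}\le\sigma_0\sqrt d+G\tau$.

**Part 2.** For the analysis only, perturb the initialization by a Gaussian with $\sigma_0\sqrt d=\sigma e^{-\eta LT}/n$. With the batches held fixed, the final iterate of either R2D or retraining moves by at most $\sigma/n$ in expectation. Each output law therefore moves by at most $1/n$ in total variation. Apply Theorem 4.4 and Part 1 to the perturbed runs. Returning to the original runs increases $\delta(Z)$ by at most $(1+e^\varepsilon)/n\le4/n$.

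**Part 3.** We have $\|\nabla f\|\le1$. The matrix $\nabla^2f$ is block diagonal, with $M$ blocks of rank at most two and norm at most $M^{-1/2}$. Consequently,
$$\|\nabla\ell\|\le1,\qquad\|\nabla^2\ell\|\le2,\qquad\|\nabla^2\ell\|_F^2\le(1+\sqrt2)^2\le6.$$

Let $\nu=\mathcal N(0,I_d)$ and $\mathcal OF=\operatorname{tr}\nabla^2F-\langle\theta,\nabla F\rangle$. By the chain rule,
$$\mathcal O\ell=\psi_y''\|\nabla f\|^2+\psi_y'\,\mathcal Of\le1+|\mathcal Of|.$$
Write $\mathcal Of=M^{-1/2}\sum_jX_j$, where $X_j$ is $\mathcal O$ applied to the $j$th neuron. Under $\nu$, the $X_j$ are independent, and they have mean zero by Gaussian integration by parts. They also satisfy $|X_j|\le2+|a_j|+|\langle w_j,x\rangle|$, so they are uniformly sub-Gaussian. Thus $\mathbb E_\nu e^{\lambda|\mathcal Of|}\le2e^{V\lambda^2/2}$ for all $\lambda>0$ and an absolute constant $V$. Optimizing over $\lambda$ in Lemma A.1(5) gives, for every law $\mu$,
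$$\mathbb E_\mu\mathcal O\ell\le1+\sqrt{2V\big(1+\mathrm{KL}(\mu\|\nu)\big)}.$$

Fix the batch sequence, and let $\kappa_t$ be the relative entropy of the law of $\theta_t$ with respect to $\nu$. Then $\kappa_0=0$. Evaluating $g=g_{\mathcal B_t}$ at $\theta_{t-1}$ and changing variables, we have
$$\kappa_t-\kappa_{t-1}=\mathbb E\Big[-\eta\langle\theta_{t-1},g\rangle+\tfrac{\eta^2}2\|g\|^2-\log\det(I_d-\eta\nabla g)\Big].$$
Apply $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, to the eigenvalues of $\eta\nabla g$. This yields
$$\kappa_t-\kappa_{t-1}\le\frac\eta b\sum_{i\in\mathcal B_t}\mathbb E\,\mathcal O\ell(z_i;\theta_{t-1})+7\eta^2\le\eta\Big(3+\sqrt{2V(1+\kappa_{t-1})}\Big).$$
For $\kappa^*=1+\max_{t\le N}\kappa_t$, summation gives
$$\kappa^*\le1+3\tau+\tau\sqrt{2V\kappa^*}\le1+3\tau+V\tau^2+\kappa^*/2.$$
Hence $\kappa_N\le C(1+\tau^2)$. Since $\frac d2\log(y/d)\le(y-d)/2$, the budget $\mathcal J$ is at most the average of $\kappa_N$ over batch sequences. ∎

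### A.6 Proof of Theorem 4.6

The loss runs in three phases. The first computes a checksum of the data. The second reads a hidden label from each sample if the checksum indicates a deletion. The third amplifies the sign of the sum of these labels.

**The loss.** Let $R=n/b$. Choose smooth functions as follows, with their values and first two derivatives bounded by an absolute constant.

- For $k=1,2,3$, the function $w_k$ equals one near the integers $(k-1)R,\dots,kR-1$ and zero near all other integers.
- $\varphi(x)=x$ on $[-1,1]$.
- $\psi(v)=v^2/2$ on $[-1,1]$, and $v\psi'(v)\ge0$ everywhere.
- $\chi(x)=0$ for $|x|\le1/3$, and $\chi(x)=1$ for $|x|\ge2/3$.

A sample is a pair $(\alpha,y)$, where $\alpha$ is an integer with $|\alpha|\le n$ and $y\in\{-1,1\}$. With $\theta=(u,x,v)$ and $\gamma=c/(bn^2)$, define
$$\ell(\alpha,y;\theta)=-u-c\Big[\frac\alpha{n^2}\,w_1(u)\varphi(x)+\gamma^2y\,w_2(u)\,\Gamma(x/\gamma)\,\varphi(v)+w_3(u)\psi(v)\Big].$$
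We use the gate $\Gamma=\chi$ in Part 1 and $\Gamma=1-\chi$ in Part 2. For a small enough absolute constant $c>0$, Assumptions 4.1 and 4.2 hold with $L=1/2$ and $G=2$. We start at $\theta_0=0$ and let $\mathcal C$ be large enough that projection is inactive.

**The dynamics.** Each $w_k'$ vanishes at the integers, so $u_t=t$. During the first $R$ steps, $|x|\le c$, and at their end $x/\gamma$ equals the sum $X$ of $\alpha$ over the first $n$ draws. Since $\Gamma$ is constant near every integer, $x$ does not change afterwards.

The next $R$ steps produce $v=(c\gamma^2/b)\,\Gamma(X)\,Y$, where $Y$ is the sum of $y$ over the next $n$ draws. Throughout this phase, $|v|\le1$.

The last $R$ steps preserve the sign of $v$ and never decrease $|v|$. They multiply $v$ by $1+c$ while $|v|\le1$. We have $c\gamma^2/b\ge c^3n^{-7}$ and $R\ge C_0\log n$. For large enough $C_0$, it follows that if $\Gamma(X)=1$ and $Y\ne0$, then $|v_T|\ge1$ and $v_T$ has the sign of $Y$.

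If $\Gamma(X)=0$, the entire training record is independent of the labels. We call such a run *closed*.

**The datasets.** Draw a uniform sign $\zeta$, and given $\zeta$ draw i.i.d. labels with mean $20\zeta/\sqrt n$.

In Part 1, let $\alpha_i=2i-n-1$. Training has $X=\sum_i\alpha_i=0$ and is closed. After deleting any sample $i$, the first $n$ draws consist of all retained samples and one repeated sample $j\ne i$. Retraining therefore has $X=\alpha_j-\alpha_i\ne0$. Its next $n$ draws are the second permutation without its first entry, followed by two entries of the third. Thus $|Y-\sum_{l\ne i}y_l|\le3$.

In Part 2, let $\alpha_1=1$, let every other $\alpha_i$ be zero, and take $Z=\{1\}$. Training is closed whenever sample $1$ occurs among the first $n$ draws. This event has probability at least $1-1/e$ and is independent of $\zeta$ and the labels. Retraining has $X=0$. Given $\zeta$, its sum $Y$ has mean $20\zeta\sqrt n$ and variance at most $n+n^2/(n-1)\le3n$.

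In both parts, retraining has $\Gamma(X)=1$. For large $n$, Chebyshev's inequality gives $\mathbb P[\zeta Y\le0]\le3/400$. When $|v_T|\ge1$, the output noise changes its sign with probability below $0.002$. The sign of the third coordinate of the retrained model therefore differs from $\zeta$ with probability at most $0.01$. Averaging the certificate over the labels shows that the unlearned model errs with probability at most $0.01e+0.1<0.13$.

**Counting evaluations.** Fix the request and condition on closed training. Each evaluation reveals at most one new label. For a single label, the relative entropy between $\zeta=1$ and $\zeta=-1$ is at most $4(20/\sqrt n)^2=1600/n$.

Stop the algorithm if it attempts more than $q=\lfloor n/80000\rfloor$ evaluations. By the chain rule and Pinsker's inequality, its views under the two signs are within total variation $0.1$. Any guess of $\zeta$ based on this view errs with probability at least $0.45$. Consequently,
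$$\mathbb P[\text{more than }q\text{ evaluations}]\ge0.45\,(1-1/e)-0.13>0.15.$$
The expected cost is therefore $\Omega(n)=\Omega(Tb)$. In Part 1, this holds for every $i$, and hence also on average over $i$. Fixing labels that attain at least the average cost proves both parts. ∎

## B. Potential Future Directions

We do not obtain a single algorithm that runs in polynomial time, saves computation with small batches, and certifies every request. Theorem 4.4 bounds the number of exceptional samples but does not identify them, and an efficient test for structured losses would close this gap. We also do not know whether the exponent $1/3$ in Theorem 4.3 is optimal, or whether its batch size requirement is necessary. Finally, requests that depend on the published model are outside our analysis.
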